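# Noise as Memory in Generative Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a ReLU generative network can gain from additional input noise. For densities on $[0,1]^d$ that have Hölder smoothness $s$ and are bounded below, the optimal worst-case Wasserstein error with $k$ hidden nodes and $n$ uniform inputs is $\min\{k^3+nk,\ k^\beta\}^{-(s+1)/d}$, up to a factor $k^{o(1)}$. Here $\beta$ is an explicit staircase-shaped function that grows like $2s/d$. First, we give a construction that stores the target in the error term of the central limit theorem. Second, we prove a matching lower bound for every noise dimension, every depth and arbitrary real weights. Last, we show that normal noise has no such power. Its error exponent is $3(s+1)/d$ in every noise dimension, and it can require exponentially more hidden nodes than uniform noise.

## 1 Introduction

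A generative network draws on two resources: the nodes that compute, and the noise that is fed to them. Bailey and Telgarsky (2018) asked how far either can stand in for the other. They showed that size makes up for missing noise, and that a uniform and a normal coordinate can be exchanged at polylogarithmic cost. They also observed that surplus noise can help, since a normalized sum of $n$ uniform inputs is within $O(n^{-1/2})$ of a normal variable. How far does this last observation go? If noise were free, what could a network with $k$ hidden nodes generate?

One might expect uniform noise to become equivalent to normal noise once $n$ is much larger than $k$. The network sees its input through at most $k$ linear forms, and a linear form spread over many inputs is nearly normal. We show that the small remaining difference is a substantial resource, and we find the point at which it runs out.

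Our networks are fully connected ReLU networks of any depth. Our targets form the class $\mathcal P^s$ of probability densities $p$ on $[0,1]^d$ with $p\ge 1/2$ and $\|p\|_{C^s}\le2$. The parameters $s>0$ and $d\ge1$ are fixed.

**Definition 1.1.** The Wasserstein distance $W(\mu,\nu)$ is the infimum of $\mathbb E|X-Y|$ over couplings of $X\sim\mu$ and $Y\sim\nu$. Put
$$E_{\rm unif}(k,n)=\sup_{p\in\mathcal P^s}\ \inf_f\ W\big(f\#U([0,1]^n),\,p\big),$$
where $f:\mathbb R^n\to\mathbb R^d$ ranges over networks with at most $k$ hidden nodes. Define $E_{\rm norm}(k,n)$ in the same way with standard normal noise.

The main result, Theorem 3.6, says that uniformly in $n\ge1$,
$$E_{\rm unif}(k,n)=\min\{k^3+nk,\ k^{\beta}\}^{-\frac{s+1}{d}}\;k^{o(1)},\qquad E_{\rm norm}(k,n)=k^{-\frac{3(s+1)}d+o(1)}. \tag{1}$$
With $\tau=s/d$, and with division by zero read as $+\infty$, the exponent is
$$\beta=\max\left\{3,\ \max_{j=4,6,8,\dots}\ \min\Big\{j,\ \frac{2j-1}{(j-2\tau)_+}\Big\}\right\}. \tag{2}$$
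It equals $3$ for $\tau\le5/6$. It then climbs through plateaus at heights $4,6,8,\dots$, staying between $2\tau$ and $2\tau+2$.

Thus the first $k^2$ uniform inputs give the same error exponent as a single input. The exponent then improves until $n$ reaches $k^{\beta-1}$, and never improves again. For $d=1$ the rates with unlimited noise are as follows.

| Smoothness $s$ | 1 (Lipschitz) | 2 | 3 | 5 |
|---|---|---|---|---|
| Normal noise | $k^{-6}$ | $k^{-9}$ | $k^{-12}$ | $k^{-18}$ |
| Uniform noise | $k^{-7}$ | $k^{-16.5}$ | $k^{-30}$ | $k^{-69}$ |

The paper has three parts.

**Section 2: What additional noise can do.** We store the fine-scale coefficients of the target in high-order cumulants of the first layer, and use them in a rejection sampler.

**Section 3: What additional noise cannot do.** We prove the matching lower bound. It holds even though the number of weights is unbounded.

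**Section 4: How far apart the two kinds of noise can be.** We find distributions generated by $O(j)$ hidden nodes from uniform noise for which normal noise needs $2^{\Omega(j)}$ hidden nodes, at accuracy $2^{-O(j^2)}$.

Two of the tools may be useful elsewhere.

**Tables stored in cumulants.** For even $j$, a collection of $jh$ linear forms in uniform noise can hold $h^j$ real numbers. A rescaled product of $j$ of the forms is an unbiased estimate of any requested entry.

**Comparison of projected cubes.** For sums of short independent uniform vectors, closeness of finitely many cumulant tensors implies closeness of the densities, up to an arbitrarily small inverse polynomial error. The constant does not depend on the dimension.

The longer proofs are deferred to the appendix.

### 1.1 Related Work

Perekrestenko et al. (2020) and Mukherjee et al. (2021) extended the space-filling construction of Bailey and Telgarsky (2018) to histograms. Yang et al. (2022) approximate any compactly supported target to error $O((w^2L)^{-1/d})$ with width $w$ and depth $L$, which is at best $k^{-2/d}$. When a $C^{s+1}$ transport map is available and $s$ is an integer, the function approximation bounds of Lu et al. (2021) give $k^{-2(s+1)/d}$ up to logarithms. None of these constructions improves as the noise dimension grows beyond $d$.

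The term $k^3$ in (1) comes from known techniques. Its upper bound is bit extraction (Bartlett et al., 1998, 2019; Yarotsky and Zhevnerchuk, 2020). Its lower bound combines sign counting (Goldberg and Jerrum, 1995) with the packing argument of Dudley (1978). Huang et al. (2026) use that combination for generated laws with a fixed source. Such parameter counts become vacuous as $n\to\infty$. Our contribution is the terms $nk$ and $k^\beta$, in both directions.

That cumulants of non-normal sources carry more information than a covariance matrix is the basis of overcomplete independent component analysis (Cardoso, 1991). Our lower bound follows the outline of the sparse covers of Daskalakis and Papadimitriou (2015) and Diakonikolas et al. (2016), which describe a sum of independent variables by a few summands or a few moments. Here the dimension grows, and the exact polynomial order of the description length matters. We also use Maurey's sampling argument (Pisier, 1981) and Edgeworth expansions in $\chi^2$ distance, for which see Bobkov et al. (2019).

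### 1.2 Notation for Networks and Noise

A network is a map $A_L\circ\sigma\circ\cdots\circ\sigma\circ A_1$, where the $A_i$ are affine and $\sigma$ is the coordinatewise ReLU. Its hidden nodes are its ReLUs. Bailey and Telgarsky count $n+k+d$ nodes in total. We keep $n$ and $k$ apart in order to trade one against the other. The savings in this paper are in hidden nodes, and not in inputs or weights.

Like them, we allow step nodes $\mathbf 1[x>0]$ in intermediate constructions. Replace each step node by $\sigma(\lambda x)-\sigma(\lambda x-1)$ and clamp the output to $[0,1]^d$. At each fixed input the replacement is exact for all large $\lambda$. By dominated convergence, removing step nodes therefore costs a constant factor in size and an arbitrarily small Wasserstein error.

The norm $\|p\|_{C^s}$ is the largest of the supremum norms of the derivatives of order at most $\lceil s\rceil-1$ and the $(s+1-\lceil s\rceil)$-Hölder constants of the derivatives of top order. We write $f\#\mu$ for a pushforward, $\mathcal N$ for the standard normal law, and $G,G'$ for independent standard normal vectors. Tensors carry the Frobenius norm. Constants may depend on $s$, $d$ and any parameters declared fixed.

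We rescale uniform inputs to independent variables $\xi_i$ on $[-\sqrt3,\sqrt3]$, which have variance one. Since
$$\mathbb Ee^{x\xi}=\frac{\sinh\sqrt3x}{\sqrt3x}=\prod_{i\ge1}\Big(1+\frac{3x^2}{\pi^2i^2}\Big),$$
their odd cumulants vanish, and their even cumulants satisfy
$$|\kappa_j|=2\,(j-1)!\,(\sqrt3/\pi)^j\sum_{i\ge1}i^{-j}\ \ge\ 2^{-j}. \tag{3}$$

## 2 Storing a Target in the Noise

Where can a small network keep the description of a complicated target? Reaching accuracy $M^{-(s+1)/d}$ requires about $M$ coefficients. Most of these belong to the finest scales and have size about $M^{-\tau}$. A memory that holds many numbers but returns them faintly is therefore enough.

### 2.1 Constructions for Tables

The usual memory consists of the digits of the weights.

**Lemma 2.1.** Every function $T:\{0,\dots,h-1\}^3\to\{0,1\}$ is computed by a network with $O(h)$ ReLU and step nodes.

The second memory is the joint law of the first layer. Write an integer $0\le i<h^{j-1}$ in base $h$, with digits $i_1,\dots,i_{j-1}$ starting from the least significant. Define its addresses by
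$$a_1(i)=i_1,\qquad a_r(i)=i_1+i_r \bmod h\quad(2\le r\le j-1).$$
The addresses determine $i$. If $h$ divides $q$, then each $a_r$ takes each value exactly $q/h$ times on $0\le i<q$.

**Lemma 2.2.** Let $j\ge4$ be even, let $q\le h^{j-1}$ be a multiple of $h$, and let $t\in[-1,1]^{q\times h}$. There are linear forms $X_{r,a}$, for $1\le r\le j$ and $0\le a<h$, in $2^{j-1}q$ uniform inputs, each of variance at most one, such that for all $i$ and $a$,
$$\mathbb E\big[X_{1,a_1(i)}\cdots X_{j-1,a_{j-1}(i)}\,X_{j,a}\big]=\alpha\, t_{i,a},\qquad \alpha=\frac{2^{j-1}\kappa_j}{\sqrt h}\Big(\frac{h}{2^{j-1}q}\Big)^{j/2}.$$

*Proof.* Index the inputs by pairs $(i,\varepsilon)$, where $0\le i<q$ and $\varepsilon\in\{\pm1\}^j$ has product one. Put $\lambda=(h/(2^{j-1}q))^{1/2}$ and
$$X_{r,a}=\lambda\sum_{i:\,a_r(i)=a}\ \sum_\varepsilon\varepsilon_r\xi_{i,\varepsilon}\quad(r<j),\qquad X_{j,a}=\frac{\lambda}{\sqrt h}\sum_i t_{i,a}\sum_\varepsilon\varepsilon_j\xi_{i,\varepsilon}.$$
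Counting terms gives the variance bounds.

Consider the joint cumulant of those factors in the product whose first indices lie in a nonempty set $S\subseteq\{1,\dots,j\}$. By multilinearity and independence, it is a multiple of $\sum_\varepsilon\prod_{r\in S}\varepsilon_r$. This sum is zero unless $S$ is the whole set, when it is $2^{j-1}$. By the moment–cumulant formula, the expectation equals the joint cumulant of all $j$ factors. Only the inputs $\xi_{i,\varepsilon}$ occur in all of the first $j-1$ factors, so that cumulant is $\kappa_j2^{j-1}\lambda^jh^{-1/2}t_{i,a}$. ∎

With normal inputs $\kappa_j$ would be zero, and the table would return nothing.

### 2.2 Constructions for Smooth Densities

A table with $M=qh=h^b$ entries has $|\alpha|\asymp h^{-(1+j(b-2))/2}$. It can deliver coefficients of size $M^{-\tau}$ with small fluctuations when $M^{-\tau}$ is much less than $|\alpha|$. This condition and the capacity condition read
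$$b(j-2\tau)<2j-1,\qquad b\le j.$$
Optimizing over $j$ gives (2).

**Theorem 2.3.** Fix $b$ with $b=3$ or $3<b<\beta$, and let $h$ be a sufficiently large power of two. Every $p\in\mathcal P^s$ can be generated to Wasserstein error $O(h^{-b(s+1)/d})$ with $h\operatorname{polylog}h$ hidden nodes and $h^{b-1}\operatorname{polylog}h$ uniform inputs. For $b=3$ one input suffices, and it may be uniform or normal.

The network proposes a uniform point $x$ and accepts it with probability proportional to an unbiased estimate of the density at $x$. It never learns the value of a fine coefficient, since rejection sampling depends only on the mean of the estimate.

## 3 Exhausting the Supply of Noise

Could a better encoding make use of still more inputs? A generator with uniform noise outputs $F(X)$, where $X=\sum_iv_i\xi_i\in\mathbb R^k$ and $F$ is a network with $k$ inputs. We bound the information in $F$ and in the law of $X$ separately.

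### 3.1 Counting Networks and First Layers

We need one finite family of networks that serves for every law of $X$.

**Lemma 3.1.** Let $k\ge2$ and $0<\zeta\le1/k$. Among the networks $\mathbb R^k\to\mathbb R^d$ with at most $k$ hidden nodes there is a family $\mathcal F$ of size $\exp(O(k^3\log(1/\zeta)))$ with the following property. For every such network $F$ there is $F_0\in\mathcal F$ for which, after clamping both outputs to $[0,1]^d$, we have $|F-F_0|_\infty\le\zeta$ on $[-1/\zeta,1/\zeta]^k$ outside a set of volume $\zeta^{k+1}$.

Only a limited number of the vectors $v_i$ can be individually important, and we will list those. The others form a sum of the following kind.

**Definition 3.2.** A random vector in $\mathbb R^k$ is *$\rho$-fine* if it has the form
$$Y=\sum_iw_i\xi_i+\Gamma^{1/2}G,\qquad \sum_iw_iw_i^{\top}+\Gamma=I,\qquad |w_i|\le\rho,$$
where the sum is finite, $\Gamma\succeq0$, and $G$ is independent of the $\xi_i$. For even $l\ge4$, put $K_l(Y)=\sum_iw_i^{\otimes l}$.

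When $\rho\le k^{-1/2}$ these tensors are bounded:
$$\|K_l\|^2=\sum_{i,i'}(w_i\cdot w_{i'})^l\le\rho^{2l-4}\,\|I-\Gamma\|^2\le k\rho^{2l-4}\le1. \tag{4}$$
Finitely many of them determine the law to any inverse polynomial accuracy.

**Lemma 3.3.** Fix $\nu>1/2$ and $A>0$, and let $\rho=k^{-\nu}$. There are constants $J,C$ such that the following holds for large $k$. Any two $\rho$-fine vectors $Y,Y'$ have densities $g,g'$ with respect to $\mathcal N$, and some polynomial $u$ of degree at most $J^2$ satisfies
$$\|g-g'-u\|_{L^2(\mathcal N)}\le k^{-A},\qquad \|u\|_{L^2(\mathcal N)}\le C\sum_{4\le l\le J,\ l\text{ even}}\|K_l(Y)-K_l(Y')\|.$$

Tensors of low order can be recorded entry by entry. Tensors of high order can be approximated by sampling their summands.

**Lemma 3.4.** Fix $\nu>1/2$, an even $j\ge4$, and $J$, and let $\rho=k^{-\nu}$. The $\rho$-fine vectors can be divided into $\exp\big(O((k^{j-2}+k^2\rho^{-2})\log k)\big)$ classes so that, within each class,
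$$\|K_l(Y)-K_l(Y')\|=O(\sqrt k\,\rho^{j-1})\qquad\text{for all even }l\in[4,J].$$

### 3.2 Lower Bounds for Smooth Densities

**Theorem 3.5.** Fix $b>3$ and $\gamma>0$. There is $c>0$ such that, for all large $k$, the worst-case error over $\mathcal P^s$ with $k$ hidden nodes is at least $ck^{-b(s+1)/d}$ in each of these cases:

- (a) the noise is normal and $n$ is arbitrary;
- (b) the noise is uniform and $n\le k^{b-1-\gamma}$;
- (c) the noise is uniform, $n$ is arbitrary, and $b>\beta$.

The proof tests each generated law against $M\asymp k^b$ bump functions. Targets in $\mathcal P^s$ realize every vertex of a small cube in $\mathbb R^M$. The lemmas confine the generated laws to a thin neighborhood of a few low-dimensional affine subspaces, and that neighborhood misses most vertices. This parallels the dimension-gap argument of Bailey and Telgarsky, carried out in the space of distributions.

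Combining the two directions gives the tradeoff.

**Theorem 3.6.** Fix $s>0$ and $d\ge1$. Both formulas in (1) hold as $k\to\infty$, uniformly in $n\ge1$.

*Proof.* Write $\min\{k^3+nk,k^\beta\}=k^{b_*}$, so that $3\le b_*\le\beta$. Fix $\gamma>0$. We use only the finitely many exponents $b\in\{3,3+\gamma,3+2\gamma,\dots\}$ with $b\le\beta+2\gamma$, so all estimates are uniform in $n$.

For the upper bound, apply Theorem 2.3 with $h\asymp k/\operatorname{polylog}k$. If $b_*<3+3\gamma$, take $b=3$. Otherwise take $b\in[b_*-2\gamma,b_*-\gamma]$. Then $n\ge k^{b_*-1}/2$ provides enough inputs.

For the lower bound, take $b\in[b_*+\gamma,b_*+2\gamma]$. If $b_*=\beta$, Theorem 3.5(c) applies. Otherwise $nk\le k^{b_*}$, and Theorem 3.5(b) applies.

For normal noise, use $b=3$ in Theorem 2.3 and $b=3+\gamma$ in Theorem 3.5(a). Since $\gamma$ is arbitrary, the result follows. ∎

## 4 From Uniform Noise to Normal

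Can one kind of noise be substituted for the other cheaply? In one direction it costs no hidden nodes. Replacing each normal input by a long normalized sum of uniform inputs changes only the first affine map, and it changes the output law arbitrarily little.

In the other direction, Bailey and Telgarsky convert a normal coordinate to a uniform one with $\operatorname{polylog}(1/\epsilon)$ nodes. One might hope to pay this only once for each of the $k$ linear forms that a network reads. Theorem 3.6 rules this out, because matching $k$ hidden nodes on uniform noise can take $k^{\beta/3-o(1)}$ hidden nodes on normal noise. Letting the order of the cumulant grow makes the gap exponential.

**Theorem 4.1.** There are absolute constants $c,C>0$ such that the following holds for every large even $j$. Some ReLU network with $O(1)$ layers, $O(j)$ hidden nodes and $O(4^j)$ uniform inputs generates a law $\mu$ on $[0,1]$ for which every network on normal noise, of any dimension, that comes within $2^{-Cj^2}$ of $\mu$ has at least $c\,(2^j/j^2)^{1/3}$ hidden nodes.

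In particular, no general simulation of uniform noise by normal noise uses $\operatorname{poly}(k,\log(1/\epsilon))$ hidden nodes.

## 5 Conclusions and Future Work

With unlimited noise, the optimal error exponent is linear in the smoothness for normal inputs and quadratic for uniform inputs. Our bounds leave a factor $k^{o(1)}$ undetermined. The construction also relies on the density being bounded below, since this absorbs the fluctuations of the estimates.

The plateaus of $\beta$ above $3$ sit at even integers because those are the orders of the nonzero cumulants of a uniform variable. It would be interesting to know whether a skewed input distribution adds plateaus at odd integers.

Finally, our weights are chosen by hand. We do not know whether training ever places useful information in the higher cumulants of a narrow first layer.

## Appendix A: Omitted proofs

Besides textbook probability inequalities, we use three standard results.

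**Warren's bound** (Goldberg and Jerrum, 1995). Any $S\ge P$ real polynomials of degree at most $D\ge1$ in $P$ variables take at most $(8eDS/P)^P$ sign vectors in $\{-,0,+\}^S$.

**Hypercontractivity** (Janson, 1997). A polynomial $u$ of degree at most $D$ in normal variables satisfies $\|u\|_r\le(r-1)^{D/2}\|u\|_2$ for $r\ge2$.

**The Bargmann transform** (Bargmann, 1961). Let $Z\in\mathbb C^k$ have density $\pi^{-k}e^{-|z|^2}$, and let the dot product be bilinear. The map $Bu(z)=\mathbb E[u(G)e^{z\cdot G-z\cdot z/2}]$ is unitary from $L^2(\mathcal N)$ onto the entire functions in $L^2(Z)$. It sends Hermite polynomials to the corresponding monomials.

### A.1 Proof of Lemma 2.1

We first record some elementary operations.

- Two ReLUs carry a real number through a layer.
- A bit $\chi$ and a number $x\in[-1,1]$ have product $\sigma(x+\chi-1)-\sigma(-x+\chi-1)$.
- The indicator that an integer equals a given value is a difference of two steps. Hence an integer address selects one of $h$ bounded numbers with $O(h)$ nodes and $O(1)$ layers.
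- The recursion $\chi=\mathbf 1[x\ge1/2]$, $x\leftarrow2x-\chi$ produces the binary digits of $x\in[0,1)$ with $O(1)$ nodes per digit.
- A Boolean gate takes $O(1)$ nodes.

Now put $w_{a,a'}=\sum_{i<h}T(a,a',i)2^{-i-1}$. On input $(a,a',i)$, form the indicator vector of $a$. A linear map turns it into the row $(w_{a,0},\dots,w_{a,h-1})$. Select $w_{a,a'}$. Then run through its $h$ digits in $O(h)$ layers of constant width, keeping the one indexed by $i$. ∎

### A.2 Proof of Theorem 2.3

Put $A=b(s+1)/d$.

*Decomposing the target.* Let $p_\ell$ be the $L^2$ projection of $p$ onto the functions that are polynomials of degree less than $s$ on each half-open dyadic cube of side $2^{-\ell}$. This projection is bounded in the supremum norm, uniformly in $\ell$, so Taylor's theorem gives $\|p-p_\ell\|_\infty=O(2^{-\ell s})$. Also $p$ and $p_\ell$ give the same mass to every such cube. For large $\ell$, therefore, $p_\ell$ is a probability density, and moving mass within cubes gives
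$$W(p,p_\ell)=O(2^{-\ell(s+1)}).$$

Write $M_\ell=2^{\ell d}$. Let $\ell_0$ and $\ell_1$ be the largest levels with $M_{\ell_0}\le h^3$ and $M_{\ell_1}\le h^b$. It suffices to generate
$$p_{\ell_1}=p_{\ell_0}+\sum_{\ell_0<\ell\le\ell_1}(p_\ell-p_{\ell-1})$$
to error $O(h^{-A})$. On each cube of its level, expand each summand in monomials of the local coordinate in $[0,1)^d$. The coefficients of $p_{\ell_0}$ are $O(1)$. Those of $p_\ell-p_{\ell-1}$ are at most $C_1M_\ell^{-\tau}$ in absolute value, for a constant $C_1$.

*Estimating the density.* If $b=3$, there are no levels above $\ell_0$. Otherwise (2) provides an even $j>b$ with $b(j-2\tau)<2j-1$. For each level $\ell>\ell_0$ and each monomial, divide the $M_\ell$ coefficients by $C_1M_\ell^{-\tau}$ and store them by Lemma 2.2 with $q=M_\ell/h$. This $q$ is a multiple of $h$ and is at most $h^{j-1}$.

Each coefficient is then the expectation of a product of $j$ forms times $C_1M_\ell^{-\tau}/\alpha$. If $M_\ell=h^v$, this multiplier has order
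$$h^{(v(j-2\tau)-(2j-1))/2}.$$
The exponent is affine in $v$ and negative at both $v=0$ and $v=b$. So all the multipliers are $O(h^{-c})$ for some $c>0$.

Substituting these products for the coefficients gives a random variable $\hat p(x)$ with mean $p_{\ell_1}(x)$ and bounded second moment. By Hoeffding's inequality, each form exceeds $\log h$ in absolute value with probability at most $2e^{-(\log h)^2/6}$. The event that some form does so has probability smaller than every power of $1/h$. By Cauchy–Schwarz, its contribution to $\mathbb E\hat p(x)$ is equally negligible. Outside this event,
$$|\hat p(x)-p_{\ell_0}(x)|\le h^{-c}\operatorname{polylog}h,$$
so $\hat p(x)\in[1/4,5/2]$ for large $h$.

*Sampling.* Let $t$ be a sufficiently large constant multiple of $\log_2 h$. A trial draws $x\in[0,1)^d$ and $y\in[0,1)$ uniformly from the grids of mesh $2^{-t}$. It evaluates $\hat p(x)$ to error $h^{-A}$, using forms clamped to $[-\log h,\log h]$ and numbers rounded to $O(t)$ digits. It accepts $x$ if $3y$ is less than the computed value.

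Given $x$, the acceptance probability is $p_{\ell_1}(x)/3+O(h^{-A})$. On each cube of level $\ell_1$, the density $p_{\ell_1}$ is $O(2^{\ell_1})$-Lipschitz. Hence a trial accepts with probability $1/3+O(h^{-A})$, and the law of an accepted point is within $O(h^{-A})$ of $p_{\ell_1}$ in Wasserstein distance.

Run $O(\log h)$ independent trials, each with its own forms, and return the first accepted point. If none accepts, return $0$. This happens with probability $O(h^{-A})$.

*Counting nodes.* The forms use $h^{b-1}\operatorname{polylog}h$ inputs. One further input supplies, through its digits, the $\operatorname{polylog}h$ fair bits for all the points $x,y$. The network has three stages.

1. It computes and clamps the $h\operatorname{polylog}h$ forms. It carries them through $\operatorname{polylog}h$ layers while it extracts the fair bits and computes the addresses. It then selects the $\operatorname{polylog}h$ forms that are needed and discards the rest.
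2. It looks up the coefficients of $p_{\ell_0}$, with one copy of Lemma 2.1 for each trial, monomial and digit. The copies run side by side for $O(h)$ layers, while $\operatorname{polylog}h$ other values are carried along.
3. It extracts the digits of the selected forms and finishes with a Boolean circuit of size $\operatorname{polylog}h$.

Each stage uses at most $h\operatorname{polylog}h$ nodes. Step nodes are removed as in Section 1.2.

For $b=3$ only the fair bits are needed, and one normal input $G$ can supply them. The fractional part of $2^tG$ is within $O(2^{-t})$ of uniform in total variation, because the normal density has bounded variation. When $|G|<2^t$, this fractional part is obtained by discarding the first $2t+1$ digits of $(G+2^t)/2^{t+1}$. ∎

### A.3 Proof of Lemma 3.1

Every network in question fits in one architecture, in which each hidden node and each output reads all inputs and all earlier hidden nodes. This architecture has $P=O(k^2)$ parameters.

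Let the *record* of $F$ at $x$ be the list of signs of $F_a(x)-i\zeta$, for $1\le a\le d$ and $0\le i\le\lceil1/\zeta\rceil$. If two networks have equal records at $x$, their clamped outputs there differ by at most $\zeta$ in each coordinate.

Fix $N$ points. For each point and each of the $2^k$ activation patterns, the preactivations and the quantities $F_a(x)-i\zeta$ are polynomials of degree at most $k+1$ in the parameters. There are $S=O(N2^k/\zeta)$ of these polynomials. Their signs determine the true activation patterns, node by node, and hence all $N$ records. By Warren's bound, the logarithm of the number of possible lists of records is $O(k^2(\log N+k+\log(1/\zeta)))$.

Suppose that $T\ge3$ networks have records that differ pairwise on more than a fraction $\phi=\zeta^{k+1}(\zeta/2)^k$ of the cube $[-1/\zeta,1/\zeta]^k$. By a union bound, $N=\lceil2\phi^{-1}\log T\rceil$ random points of the cube distinguish all pairs with positive probability. Thus
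$$\log T=O\big(k^2(\log\log T+k\log(1/\zeta))\big),$$
which implies $\log T=O(k^3\log(1/\zeta))$. A maximal family of this kind has the required property. ∎

### A.4 Proof of Lemma 3.3

Put $\theta=k\rho^2=k^{1-2\nu}$. Call a quantity *negligible* if it is smaller than every power of $1/k$, uniformly in $Y$. For $z\in\mathbb C^k$, write $x_i=w_i\cdot z$, so that
$$\sum_i|x_i|^2+z^*\Gamma z=|z|^2,\qquad |x_i|\le\rho|z|. \tag{5}$$
We will approximate the entire function
$$Q(z)=\mathbb Ee^{z\cdot Y-z\cdot z/2}=\prod_i\varphi(x_i),\qquad\varphi(x)=e^{-x^2/2}\,\frac{\sinh\sqrt3x}{\sqrt3x},$$
by a polynomial in $L^2(Z)$.

*Bounds on one factor.* For $|x|\le1$ we have $\log\varphi(x)=\sum_{l\ge4}\kappa_lx^l/l!$, since the radius of convergence is $\pi/\sqrt3>1$. There are absolute constants $C$ and $c\in(0,1]$ such that, for all complex $x$,
$$|\varphi(x)|\le e^{C|x|^4},\qquad|\varphi(x)|^2e^{-|x|^2}\le\frac1{1+c|x|^2}. \tag{6}$$
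The first bound follows from the series for $|x|\le1$, and from $|\varphi(x)|\le e^{|x|^2/2+\sqrt3|x|}$ otherwise. For the second, write $x=a+\mathrm ia'$. Its left side is
$$e^{-2a^2}\,\frac{\sinh^2(\sqrt3a)+\sin^2(\sqrt3a')}{3|x|^2}.$$
This is $1-|x|^2+O(|x|^4)$ near zero and $O(|x|^{-2})$ at infinity. It is less than one for $x\ne0$, because $\sinh^2(\sqrt3a)\le3a^2e^{a^2}$ and $\sin^2(\sqrt3a')<3a'^2$ for $a'\ne0$. Compactness gives $c$.

*Large $z$.* The function $t\mapsto t^{-1}\log(1+ct)$ is decreasing and at most one. So (5) and (6) give
$$|Q(z)|^2e^{-|z|^2}\le(1+c\rho^2|z|^2)^{-1/\rho^2}\le\Big(\frac{2k}{c|z|^2}\Big)^{2k}.$$
The last step uses $\rho^{-2}\ge2k$ and the fact that $(1+x/N)^{-N}$ decreases in $N$. With $C_0=4e^2/c^2$, polar coordinates give
$$\mathbb E\big[|Q(Z)|^2;\ |Z|^2>C_0k\big]\le\frac{(2k/c)^{2k}}{(k-1)!}\int_{C_0k}^\infty t^{-k-1}\,dt=\frac{(k/e^2)^k}{k!}\le e^{-k}. \tag{7}$$

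*Atypical $z$.* Let $S(z)=\sum_i|x_i|^4$. The function $S^{1/4}$ is a seminorm, and (5) bounds it by $\rho^{1/2}|z|$. Also $\mathbb ES(Z)=2\sum_i|w_i|^4\le2\theta$. Put
$$\Delta=\rho^{-1/2}\big(S(Z)^{1/4}-(2\theta)^{1/4}\big)_+.$$
Then $\Delta\le|Z|$, and Gaussian concentration for Lipschitz functions gives $\Pr(\Delta>t)\le e^{-t^2}$. When $|Z|^2\le C_0k$,
$$S(Z)\le16\theta+8\rho^2\Delta^4\le16\theta+8C_0\theta\Delta^2. \tag{8}$$

Let $\mathcal G$ be the event that $|Z|^2\le C_0k$ and $\Delta^2\le\theta^{-1/2}$. Its complement has negligible probability. By (6), (7) and (8),
$$\mathbb E\big[|Q|^2;\mathcal G^c\big]\le e^{-k}+\mathbb E\big[e^{O(\theta)(1+\Delta^2)};\ \Delta^2>\theta^{-1/2}\big],$$
which is also negligible.

*Typical $z$.* Fix $J\ge4$ with $(2\nu-1)(J+1)/8>A$. Define polynomials
$$P(z)=\sum_{4\le l\le J,\ l\text{ even}}\frac{\kappa_l}{l!}\sum_ix_i^l,\qquad\tilde Q=\sum_{a=0}^J\frac{P^a}{a!}.$$
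On $\mathcal G$, (8) gives $S=O(\theta^{1/2})$, so every $|x_i|$ is at most one. There $|P|=O(S)$ and $|\sum_i\log\varphi(x_i)-P|=O(S^{(J+1)/4})$. Consequently
$$|Q-\tilde Q|=O(\theta^{(J+1)/8})\quad\text{on }\mathcal G.$$

Orthogonality of monomials gives $\|P\|_2^2=\sum_l\kappa_l^2\|K_l\|^2/l!$, which is $O(1)$ by (4). By hypercontractivity $\|\tilde Q\|_4=O(1)$, so $\mathbb E[|\tilde Q|^2;\mathcal G^c]$ is negligible. We conclude that $\|Q-\tilde Q\|_2\le k^{-A}/2$ for large $k$.

*Comparing two vectors.* In particular $Q\in L^2(Z)$. Put $g=B^{-1}Q$. The measure $g\,d\mathcal N$ has the same Fourier transform as $Y$, so $g$ is the density of $Y$.

Define $g',P',\tilde Q'$ from $Y'$ in the same way, and put $u=B^{-1}(\tilde Q-\tilde Q')$. This is a real polynomial of degree at most $J^2$, and unitarity gives $\|g-g'-u\|_2\le k^{-A}$. Finally, $\tilde Q-\tilde Q'$ is $P-P'$ times a fixed polynomial in $P$ and $P'$. Cauchy–Schwarz and hypercontractivity give
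$$\|u\|_2=O(\|P-P'\|_2)=O\Big(\sum_l\|K_l(Y)-K_l(Y')\|\Big).\qquad∎$$

### A.5 Proof of Lemma 3.4

Put $R=\sqrt k\rho^{j-1}$, which is a fixed power of $k$. We record an approximation of each $K_l$ with error $O(R)$, and group vectors with equal records.

If $l\le j-2$, the tensor has at most $k^{j-2}$ entries, each in $[-1,1]$ by (4). We record $O(\log k)$ digits of each.

If $l\ge j$, then $\sum_i|w_i|^l\le k\rho^{l-2}$. Hence $K_l=k\rho^{l-2}\,\mathbb E[y^{\otimes l}]$ for some random vector $y$ with $|y|\le1$. The average of $N=\lceil k\rho^{-2}\rceil$ independent copies of $y^{\otimes l}$ has mean squared error at most $1/N$. So some $N$ vectors in the unit ball describe $K_l$ to error
$$k\rho^{l-2}N^{-1/2}\le R.$$
Recording $O(\log k)$ digits of each of their $kN$ coordinates adds error at most $R$. ∎

### A.6 Proof of Theorem 3.5

Put $m=\lceil k^{b/d}\rceil$ and $M=m^d$. Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)^d$, with $\int\psi=0$ and $|\psi|\le1$. Let $\psi_1,\dots,\psi_M$ be the translates of $\psi(mx)$ to the $M$ subcubes of side $1/m$. For a small constant $c_0$, all the densities
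$$p_\omega=1+c_0m^{-s}\sum_a\omega_a\psi_a,\qquad\omega\in\{\pm1\}^M,$$
belong to $\mathcal P^s$.

The map $\Psi=(\psi_1,\dots,\psi_M)$ satisfies $|\Psi(x)|_1\le1$ and is $O(m)$-Lipschitz into $\ell_1$. It is unchanged when its argument is clamped to $[0,1]^d$. For a law $\mu$, put $T(\mu)=\int\Psi\,d\mu$. Then
$$T(p_\omega)=\frac{\delta\omega}{M},\qquad\delta=c_0m^{-s}\!\int\psi^2\asymp k^{-b\tau},\qquad|T(\mu)-T(p_\omega)|_1\le O(m)\,W(\mu,p_\omega). \tag{9}$$

**Claim.** In each of the three cases, the vectors $T(\mu)$ of all generated laws lie within $\ell_1$ distance $o(\delta)$ of a union of $e^{o(M)}$ affine subspaces of dimension $o(M)$.

The claim implies the theorem. By Warren's bound in degree one, the points of these subspaces have $e^{o(M)}$ sign vectors in total. If $|y-\delta\omega/M|_1\le\delta/4$, then the sign vector of $y$ differs from $\omega$ in at most $M/4$ places. For a given sign vector and a random $\omega$, this has probability at most $e^{-M/8}$. So some $T(p_\omega)$ is farther than $\delta/4$ from every subspace, and hence farther than $\delta/5$ from every $T(\mu)$. By (9), $W(\mu,p_\omega)=\Omega(\delta/m)=\Omega(k^{-b(s+1)/d})$.

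We now prove the claim. Decreasing $\gamma$ only strengthens the theorem, so assume $\gamma<b-3$. In case (c), let $j\ge4$ be the even integer with $j-2<b\le j$. Since $b>\beta$, (2) gives $b(j-2\tau)>2j-1$. We may therefore also assume in that case that
$$b(j-2\tau)>2j-1+\gamma(j-1). \tag{10}$$
Put $A=b(s+1)/d+2$ and $\zeta=k^{-A}$, so that $(m+k^{3/2})\zeta=o(\delta)$.

*Step 1: normalize and smooth the first layer.* Factor the first affine map through a matrix with at most $k$ orthonormal rows. Append new inputs, which the network ignores, until there are exactly $k$ rows. The output is now $F(X)$, where $F:\mathbb R^k\to\mathbb R^d$ has at most $k$ hidden nodes. In case (a), $X$ is standard normal. Otherwise
$$X=\sum_iv_i\xi_i,\qquad\sum_iv_iv_i^\top=I.$$
Let $X'=X+\zeta G+\zeta G'$, with $G,G'$ independent of $X$. By Lemma B.1, the laws of $X$ and $X'$ differ by $O(k^{3/2}\zeta)$ in total variation.

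*Step 2: fix the network.* The density of $X'$ is at most $\zeta^{-k}$. By Chebyshev's inequality, $X'$ leaves $[-1/\zeta,1/\zeta]^k$ with probability $O(\zeta)$. So the network $F_0$ from Lemma 3.1 satisfies
$$|T(\mu)-\mathbb E\Psi(F_0(X'))|_1=O((m+k^{3/2})\zeta)=o(\delta).$$
There are $\exp(O(k^3\log k))=e^{o(M)}$ choices of $F_0$. In case (a) the law of $X'$ is fixed, so the claim holds with subspaces of dimension zero.

*Step 3: list the important inputs.* Put $\rho^2=k^{2-b+\gamma}$, so that $\rho=k^{-\nu}$ with $\nu>1/2$. We move vectors $v_i$ to a list, and maintain
$$\Sigma=\zeta^2I+\sum_{i\text{ unlisted}}v_iv_i^\top.$$
In case (b), list all the vectors. In case (c), list a vector whenever $v_i^\top\Sigma^{-1}v_i>\rho^2$, until no unlisted vector qualifies. Each such move multiplies $\det\Sigma$ by $1-v_i^\top\Sigma^{-1}v_i\le e^{-\rho^2}$. The determinant stays between $\zeta^{2k}$ and $2^k$, so there are $O(k\rho^{-2}\log k)$ moves. In both cases the list has length $O(k^{b-1-\gamma}\log k)$, and
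$$X'=\sum_{i\text{ listed}}v_i\xi_i+\Sigma^{1/2}Y+\zeta G',\qquad Y=\Sigma^{-1/2}\Big(\sum_{i\text{ unlisted}}v_i\xi_i+\zeta G\Big).$$
The three terms of $X'$ are independent, and $Y$ is $\rho$-fine.

The entries of the listed vectors and of $\Sigma^{1/2}$ lie in $[-2,2]$. Keeping $Y$ unchanged, round these entries to $O(\log k)$ digits, so that the sum of the first two terms moves by at most $\zeta^2$ in mean. Because of the independent term $\zeta G'$, the law of $X'$ changes by $O(\zeta)$ in total variation. The rounded data take $\exp(O(k^{b-\gamma}\log^2k))=e^{o(M)}$ values.

Fix $F_0$ and the rounded data. Let $H(y)\in\mathbb R^M$ be the expectation of $\Psi(F_0(X'))$ given $Y=y$, computed with these data. Then
$$|H(y)|_1\le1,\qquad|T(\mu)-\mathbb EH(Y)|_1=o(\delta). \tag{11}$$
In case (b) we have $Y=G$, so the claim again holds with subspaces of dimension zero.

*Step 4: fix the cumulants.* It remains to treat case (c). Take $J$ from Lemma 3.3. Since $j-2<b$ and $k^2\rho^{-2}=k^{b-\gamma}$, Lemma 3.4 divides the possible $Y$ into $e^{o(M)}$ classes. Fix a class and a representative $Y'$.

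On the polynomials of degree at most $J^2$, with the $L^2(\mathcal N)$ norm, define the linear map $\Lambda u=\mathbb E[H(G)u(G)]$. By Lemma 3.3 and (11), every $Y$ in the class has a polynomial $u$ with
$$|\mathbb EH(Y)-\mathbb EH(Y')-\Lambda u|_1\le\zeta,\qquad\|u\|_2=O(R),\qquad R=\sqrt k\rho^{j-1}. \tag{12}$$

*Step 5: approximate $\Lambda$ by a map of low rank.* Call a coordinate $a$ *heavy* if $\mathbb E|H_a(G)|>(\log k)/M$. By (11), at most $M/\log k$ coordinates are heavy. For any other coordinate, use $|H_a|\le1$, Hölder's inequality and hypercontractivity with $r=\log M$:
$$|(\Lambda u)_a|\le\Big(\frac{\log k}M\Big)^{1-1/r}\|u\|_r\le\frac{\operatorname{polylog}k}{M}\,\|u\|_2.$$
Thus $\Lambda$ with its heavy rows set to zero has squared Hilbert–Schmidt norm at most $(\operatorname{polylog}k)/M$. Its singular values after the first $\lceil M/\log k\rceil$ are therefore at most $(\operatorname{polylog}k)/M$.

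Let $V\subseteq\mathbb R^M$ be the span of these leading left singular vectors and the heavy coordinate axes. Then $\dim V=o(M)$. For $u$ as in (12), the Euclidean distance from $\Lambda u$ to $V$ is at most $R(\operatorname{polylog}k)/M$. The $\ell_1$ distance is at most $\sqrt M$ times this, namely
$$\frac{R\operatorname{polylog}k}{\sqrt M}\le k^{(2j-1-bj+\gamma(j-1))/2}\operatorname{polylog}k.$$
By (10), this is $o(k^{-b\tau})=o(\delta)$.

So $T(\mu)$ is within $o(\delta)$ of the affine subspace $\mathbb EH(Y')+V$. That subspace depends only on $F_0$, the rounded data and the class of $Y$, for which there are $e^{o(M)}$ choices. This proves the claim. ∎

### A.7 Proof of Theorem 4.1

Apply Lemma 2.2 with $h=2$ and $q=2^{j-1}$. The addresses now run through all of $\{0,1\}^j$. For any table $t:\{0,1\}^j\to\{\pm1\}$, we obtain $2j$ forms in $4^{j-1}$ inputs with
$$\mathbb E\prod_{r=1}^jX_{r,a_r}=\alpha\,t(a).$$
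By (3), $|\alpha|\ge2^{-O(j^2)}$. By Cauchy–Schwarz, every form is at most $2^j$ in absolute value.

Use $2j$ further inputs to draw a uniform $a\in\{0,1\}^j$ and independent $U_1,\dots,U_j$ uniform on $[-1,1]$. Put
$$\chi=\prod_r\operatorname{sign}(2^{-j}X_{r,a_r}-U_r),\qquad\text{so that}\qquad\mathbb E[\chi\mid a]=2^{-j^2}\alpha\,t(a).$$
Output the number with binary digits $a_1,\dots,a_j,(1+\chi)/2$. A product of $j$ signs is a function of their sum, so one layer of $O(j)$ step nodes computes it. The whole network has $O(1)$ layers and $O(j)$ hidden nodes.

The output laws live on a grid of mesh $2^{-j-1}$, and distinct tables give laws at total variation distance at least $2^{-j-j^2}|\alpha|$. After removing step nodes, we have $2^{2^j}$ generated laws whose pairwise Wasserstein distances exceed $8\epsilon$, where $\epsilon=2^{-Cj^2}$ and $C\ge1$ is a large constant.

Suppose each of them is within $\epsilon$ of a network on normal noise with at most $k$ hidden nodes. We may assume $2\le k\le2^j$. Each such output has the form $F(G)$ with $G\in\mathbb R^k$, and clamping it to $[0,1]$ does not increase its error. Apply Lemma 3.1 with $\zeta=\epsilon$. The clamped laws of $F(G)$ and $F_0(G)$ are within $\epsilon+\epsilon^{k+1}+k\epsilon^2\le3\epsilon$ of each other. Distinct tables therefore need distinct networks $F_0$. Hence $2^j=O(k^3j^2)$, and the table that needs the largest $k$ gives $\mu$. ∎

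## Appendix B: Additional Lemma

Smoothing estimates for log-concave laws are well known; see Eldan and Klartag (2008). We include a proof of the version used above.

**Lemma B.1.** Let $X\in\mathbb R^k$ be standard normal, or let $X=\sum_iv_i\xi_i$ with $\sum_iv_iv_i^\top=I$. For every $y\in\mathbb R^k$, the total variation distance between $X$ and $X+y$ is at most $14k|y|$.

*Proof.* Linear images preserve log-concavity, so $X$ has an even log-concave density $p$. It is largest at $0$, and
$$\int\sqrt{p(x)p(0)}\,dx\le\int p(x/2)\,dx=2^k.$$
Hence the symmetric convex set $K=\{p\ge e^{-6k}p(0)\}$ satisfies $\Pr(X\notin K)\le(2e^{-3})^k<3/16$.

For a unit vector $w$, the variable $w\cdot X$ has second moment one and fourth moment at most three. The Paley–Zygmund inequality gives $\Pr(|w\cdot X|>1/2)\ge3/16$. So $K$ lies in no slab $\{|w\cdot x|\le1/2\}$. By separation, it contains the ball of radius $1/2$.

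We may assume $0<|y|<1/2$. Put $t=2|y|$, so that $y/t\in K$. Log-concavity gives
$$p((1-t)x+y)\ge p(x)^{1-t}p(y/t)^t\ge e^{-6kt}p(x),\qquad p((1-t)x)\ge p(x).$$
Therefore
$$\int\min\{p(x),p(x+y)\}\,dx\ge(1-t)^ke^{-6kt}\ge1-7kt=1-14k|y|.\qquad∎$$
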